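# Limits to Bias Reduction at a Boundary When the Error Variance Depends on the True Value

Claude

*Autonomous unpublished manuscript*

Suppose that a smooth density ends in a jump and that the data carry small, independent, unimodal errors with variance $\sigma^2$. Hall and Simar showed that the endpoint can then be located with systematic error $O(\sigma^2)$, and $O(\sigma^3)$ if the errors are symmetric. We study what can be achieved when the error variance is an unknown smooth function of the true value, the standardized error being symmetric, unimodal, and sub-Gaussian. We construct a uniform variable with additive error that has exactly the same distribution as a uniform variable with proportional error, although the two endpoints differ by $\{1+o(1)\}\sigma^2$. Thus, if the shape of the error distribution is unknown, no estimator improves uniformly on order $\sigma^2$, whatever the sample size $n$. This order is attained when $n\ge\sigma^{-3-\epsilon}$. The obstacle is closeness to normality. For each fixed nonnormal shape, a ratio of cumulants reduces the systematic error to $O(\sigma^4)$. If the errors are known to be normal, and the density and variance function have five derivatives, then the minimax error stays at order $\sigma^2$ throughout $\sigma^{-3}\le n\le\sigma^{-7}$. It then falls like $n^{-1/6}$ to $\sigma^{8/3}$, after which at most a power of $\log n$ can be gained.

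KEY WORDS: Deconvolution; Frontier estimation; Heteroscedasticity; Identifiability; Minimax lower bound; Multiplicative error; Size-biased distribution.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent copies of

$$X=Y+\sigma\,v(Y)^{1/2}Z, \tag{1}$$

where $Y$ and $Z$ are independent, $Z$ is symmetric with unit variance, and $\sigma$ is small. The density of $Y$ drops to 0 by a jump at its upper endpoint $\theta$, which is the quantity to be estimated. In productivity analysis $Y$ is true output, $\theta$ is the frontier, and $X$ is recorded output.

Hall and Simar (2002) treated the case of constant $v$. They showed that the steepest point of the density of $X$ is within $O(\sigma^2)$ of $\theta$. For symmetric errors and five derivatives they gave a correction that is accurate to $O(\sigma^3)$, and they indicated that the process could be continued. Their method asks very little of the shape of the error distribution. It does ask that large and small values of $Y$ be measured with the same precision. Yet errors in recorded output may be additive, proportional to output, or something in between, and the analyst will seldom know which. We ask how far bias reduction can be taken when $v$ is known only to be smooth.

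In general it stops at $\sigma^2$. We construct two models, both with a flat density for $Y$ and with symmetric, unimodal, compactly supported errors. In one the error is additive and in the other it is proportional. The endpoints differ by about $\sigma^2$, and the distributions of $X$ are identical. The additive model is the most favorable case considered by Hall and Simar, in which their first approximation has no bias at all. The example yields the minimax rate for $n\ge\sigma^{-3-\epsilon}$, and also the exact constant when $v'(\theta)$ is confined to an interval $[0,L]$.

The errors in the example are nearly normal, and they have to be. If some cumulant of $Z$ beyond the second is bounded away from 0, then $v'(\theta)$ can be estimated from the skewness of the blurred edge, and the systematic error can be reduced to $O(\sigma^4)$. When nonnormality is measured by excess kurtosis, we determine exactly which powers of $\sigma$, for the kurtosis and the sample size, permit a gain of a power of $\sigma$ over $\sigma^2$. For exactly normal errors we obtain the minimax rate, apart from a logarithmic factor in very large samples. It has a long plateau: increasing $n$ from $\sigma^{-3}$ to $\sigma^{-7}$ does not change the order of accuracy. With five derivatives and $n$ a large power of $1/\sigma$, the normal is the only fixed shape for which accuracy $O(\sigma^3)$ is out of reach.

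All of our results are univariate. The minimax statements assume that $Z$ is also unimodal and sub-Gaussian, and that $v$ and the density of $Y$ have $k$ derivatives near $\theta$, where $4\le k\le9$. The estimators need the noise level to within a constant factor.

Most work on boundaries with noisy data takes the error to be independent of $Y$. Goldenshluger and Tsybakov (2004) considered a known error distribution, and Kneip, Simar, and Van Keilegom (2015) a normal one with unknown variance. Florens, Simar, and Van Keilegom (2020) gave conditions under which an unknown symmetric error leaves the boundary identifiable; see also Delaigle and Hall (2016). Our example shows that symmetry does not suffice once the choice between additive and proportional error is left open.

The closest work is that of Evdokimov and Zeleneev (2024), who extended the small-error approximation of Chesher (1991) to a variance depending on the true value. They corrected regression functions and quantiles at points where the density is smooth, and the shift $\frac12\sigma^2v'$ that appears below is present in their quantile formula. They recovered $v$ from an instrumental variable. Here there is no instrument, and the question is whether the jump can take its place. Qi (2026) showed that the tail scale at a known endpoint is not identifiable under biased, nonadditive measurement. Our errors are conditionally unbiased, and it is the endpoint that is lost.

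Two features of the results have familiar counterparts. Ratios of cumulants that fail at the normal distribution go back to Geary (1942) and Reiersøl (1950), in linear errors-in-variables models. Rates of $n^{-1/6}$ caused by singular information are known for skewness parameters (Lee 1993; Hallin and Ley 2014).

## 2. AN EXAMPLE, AND METHODOLOGY

### 2.1 Two Flat Densities That Cannot Be Told Apart

Let $U$ be uniform on $[-1,1]$.

**Result (R1).** *For each integer $N\ge2$ there are random variables $S_0$ and $S_1$, independent of $U$, such that*

$$U+S_0\ \overset{d}{=}\ (1+N^{-1})\,U\,(1+S_1). \tag{2}$$

*Their densities are continuous, compactly supported, symmetric about 0, and unimodal. They are analytic near 0, with strictly negative second derivative there. As $N\to\infty$, each $S_i$ has variance asymptotic to $1/N$ and excess kurtosis asymptotic to $-2/N$. The standardized variables $Z=S_i/(\operatorname{var}S_i)^{1/2}$ satisfy $Ee^{tZ}\le e^{Ct^2}$ for all $t$, where $C$ does not depend on $N$.*

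The left side of (2) has the form (1) with constant $v$ and $\theta=1$. Because $S_1$ is symmetric, the right side has the form (1) with $v(y)$ proportional to $y^2$ and $\theta=1+N^{-1}$.

The construction rests on two classical facts. The slope of the density of a product $UW$ determines the density of $|W|$ (Khinchine 1938), and a size-biased binomial variable is a shifted binomial variable. Put

$$B(x)=B_N(x)=\frac{\Gamma(N+1)}{\Gamma(x+1)\,\Gamma(N+1-x)}.$$

Then $B(N-x)=B(x)$ and

$$xB(x)=(N+1-x)B(x-1)=NB_{N-1}(x-1). \tag{3}$$

Thus $B(x)$ is symmetric about $N/2$, while $xB(x)$ is symmetric about $(N+1)/2$. The function $B$ takes negative values outside $[-1,N+1]$, and simply truncating it would make (2) only approximate. An adjustment in the two end intervals makes it exact.

Let $b$ be symmetric about $N/2$, equal to $B$ on $[0,N]$, equal to 0 outside $[-1,N+1]$, and given on $[-1,0]$ by

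$$b(y-1)=\frac{y(N+y)}{N(N+1)}\,\{B(y)-B(-y)\},\qquad 0\le y\le1. \tag{4}$$

Define

$$w(x)=x\{b(x)-b(-x)\},\qquad 0\le x\le N+1, \tag{5}$$

and $w=0$ elsewhere. We show in Appendix A.1 that $b$ and $w$ are nonnegative, continuous, and unimodal, and that $w$ is symmetric about $(N+1)/2$. Let $A$ and $W$ be independent of $U$, with densities proportional to $b$ and $w$.

The density of $\frac12NU+(A-\frac12N)$ at $x$ is $N^{-1}P(x<A<x+N)$. Its derivative is a negative multiple of $b(x)-b(x+N)=b(x)-b(-x)$. The density of $UW$ is $\frac12E\{W^{-1}I(W>|x|)\}$. For $x>0$ its derivative is a negative multiple of $w(x)/x=b(x)-b(-x)$. Both densities are even and vanish for $|x|\ge N+1$. They are therefore proportional, and hence equal. Multiplying the variables by $2/N$ gives (2), with

$$S_0=2N^{-1}A-1,\qquad S_1=2(N+1)^{-1}W-1.$$

### 2.2 Cumulants of the Blurred Edge

Write $f$ and $g$ for the densities of $Y$ and $Z$. Values and derivatives at $\theta$ are taken from the left. Fix an integer $k$ with $4\le k\le9$ and a constant $M\ge1$, and assume the following.

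- (a) $f$ vanishes to the right of $\theta$, $f\le M$, and $f(\theta)\ge1/M$.
- (b) On $[\theta-M^{-1},\theta]$, the first $k$ derivatives of $f$ and $v$ exist, are continuous, and are bounded in absolute value by $M$.
- (c) $v(\theta)\ge1/M$, and $0\le v(y)\le M(1+\theta-y)$ for $y\le\theta$.
- (d) $g$ is symmetric about 0 and unimodal, $EZ^2=1$, and $Ee^{tZ}\le e^{Mt^2}$ for all $t$.

We refer to (a)–(d) as conditions (C). To the left of the support of $f$ we may take $v=0$. The value $k=5$ corresponds to the smoothness of $f$ that Hall and Simar used for their $O(\sigma^3)$ correction.

Define

$$\Lambda(\lambda)=\log\{\lambda\sigma^{-1}E\exp(\lambda X/\sigma)\},\qquad\lambda>0.$$

If $f$ and $v$ were constant on the whole half-line $(-\infty,\theta]$, then $\Lambda$ would be, up to an additive constant, the cumulant generating function of $\theta/\sigma+v^{1/2}Z$. In general, fix $\lambda_0>0$ and an integer $J\ge2$. Then, uniformly under (C), for $\lambda\le\lambda_0$ and sufficiently small $\sigma/\lambda$,

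$$\Lambda(\lambda)=\sum_{i=1-k}^{J}p_i\lambda^i+O\{(\sigma/\lambda)^k+\lambda^{J+1}\}, \tag{6}$$

where the $p_i$ do not depend on $\lambda$. We regard $c_i=i!\,p_i$, for $i\ge1$, as the cumulants of the edge. Let $\kappa_j$ be the $j$th cumulant of $Z$, and put

$$\beta=\tfrac12\sigma v'(\theta),\qquad\alpha=\beta/v(\theta).$$

For $2r\le J$,

$$
\begin{aligned}
c_1&=\theta/\sigma-\beta+O(\sigma^3)=\theta/\sigma-\alpha c_2+O(\sigma^3),\\
c_{2r}&=\kappa_{2r}v(\theta)^r+O(\sigma^2),\qquad r\ge1,\\
c_{2r-1}&=-\alpha c_{2r}+O(\sigma^3),\qquad r\ge2.
\end{aligned}\tag{7}
$$

If $Z$ is normal and $J=k-1$, then the term $\lambda^{J+1}$ can be removed from (6), and

$$c_3=-2\beta^3\{1+O(\sigma^2)\}. \tag{8}$$

These formulas are derived in Appendix A.2.

### 2.3 Correcting for the Slope of the Variance

By (7), $\sigma c_1$ falls short of $\theta$ by $\frac12\sigma^2v'(\theta)+O(\sigma^4)$. The slope of $v$ also affects the higher odd cumulants, and so can be recovered from them. For example, if $\kappa_4$ is bounded away from 0, then

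$$\theta=\sigma\,(c_1-c_2c_3/c_4)+O(\sigma^4).$$

Any pair $c_{2r-1},c_{2r}$ with $r\ge2$ and $\kappa_{2r}\ne0$ can be used in place of $c_3,c_4$. A distribution satisfying (d) is determined by its moments, so such a pair exists unless $Z$ is normal.

For normal $Z$, a slope in the variance has to first order the same effect as a displacement of the boundary. The slope then has to be read from the third-order effect (8), by taking a cube root.

### 2.4 Empirical Versions

Let $\hat\Lambda$ be $\Lambda$ with the expectation replaced by the sample mean. For a smoothing parameter $\rho\le1$, find the function $\sum_{i=1-k}^J\hat p_i\lambda^i$ that agrees with $\hat\Lambda$ at $\lambda=\rho,2\rho,\ldots,(J+k)\rho$, and put $\hat c_i=i!\,\hat p_i$. Weighting the data heavily toward the endpoint in this way is related to the use of high-order moments by Meister (2006).

If $\sigma/\rho$ is small and $n\sigma$ is large, then with probability at least $3/4$, for all $1\le i\le J$,

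$$|\hat c_i-c_i|\le C\rho^{-i}\{(\sigma/\rho)^k+\rho^{J+1}+(n\sigma)^{-1/2}\}; \tag{9}$$

see Appendix A.2. Given $r\ge1$ and $0<\epsilon\le1$, take $\rho=\sigma^{\epsilon/(2r+k)}$ and a fixed $J\ge2r+3(2r+k)/\epsilon$. Because $k\ge4$, (9) gives

$$\max_{i\le2r}|\hat c_i-c_i|\le C\eta,\qquad\eta=\sigma^3+\sigma^{-\epsilon}(n\sigma)^{-1/2}. \tag{10}$$

For $r\ge2$, let $\hat\alpha$ be $-\hat c_{2r-1}/\hat c_{2r}$ truncated to $[-M^2\sigma,M^2\sigma]$, with $\hat\alpha=0$ if the denominator vanishes. Our estimator for nonnormal errors is

$$\hat\theta_r=\sigma(\hat c_1+\hat\alpha\hat c_2). \tag{11}$$

For normal errors take $\rho=1$ and $J=k-1$, in which case $\rho^{J+1}$ is absent from (9). Let $\hat\beta$ be the real cube root of $-\hat c_3/2$, truncated to $[-M\sigma,M\sigma]$, and put

$$\tilde\theta=\sigma(\hat c_1+\hat\beta). \tag{12}$$

## 3. MINIMAX PROPERTIES

Let $\mathcal P$ be the class of models $(f,v,g)$ satisfying (C). For $\mathcal Q\subseteq\mathcal P$, define the minimax error

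$$R(\mathcal Q)=\inf\Big\{t>0:\ \sup_{\mathcal Q}P(|\hat\theta-\theta|>t)\le\tfrac14\ \text{ for some estimator }\hat\theta\Big\}.$$

Estimators may depend on $\sigma$ and on the class. The error variance at the boundary, $\sigma^2v(\theta)$, remains unknown.

Throughout, $L>0$, $0<\epsilon\le1$, and $r\ge2$ are fixed, and $M$ is sufficiently large, depending at most on $L$. We take $\sigma$ sufficiently small and $n\sigma$ sufficiently large. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $k$, $M$, $L$, $\epsilon$, and $r$.

First we leave the shape of the error distribution unrestricted. Let $\mathcal P_L$ be the subclass of $\mathcal P$ in which $0\le v'(\theta)\le L$.

**Result (R2).** *If $n\ge\sigma^{-3-\epsilon}$, then as $\sigma\to0$,*

$$R(\mathcal P)\asymp\sigma^2,\qquad R(\mathcal P_L)=\{\tfrac14L+o(1)\}\,\sigma^2. \tag{13}$$

*The lower bounds hold for every $n$, and even if the distribution of $X$ is known. They also hold if $Y$ is known to be uniform and the error is known to be either additive or proportional.*

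The range of $n$ here contains the range $n\ge\sigma^{-4-\epsilon}$ in which Hall and Simar analyzed their kernel estimator at its optimal bandwidth. Next we keep the errors away from normality. For $0<\delta\le\frac14$, which may depend on $\sigma$ and $n$, let $\mathcal P(r,\delta)$ be the subclass of $\mathcal P$ in which $|\kappa_{2r}|\ge\delta$.

**Result (R3).** *The estimator (11) gives*

$$R\{\mathcal P(r,\delta)\}\le C\delta^{-1}\{\sigma^4+\sigma^{-\epsilon}(\sigma/n)^{1/2}\}. \tag{14}$$

*Conversely,*

$$R\{\mathcal P(2,\delta)\}\ge\begin{cases}c\,\sigma^2&\text{if }\delta\le\sigma^2,\\ c\,\min\{\sigma^2,\ \delta^{-1}(\sigma/n)^{1/2}\}&\text{if }\delta\ge\sigma^2.\end{cases} \tag{15}$$

Suppose that $\delta=\sigma^s$ and $n\asymp\sigma^{-t}$, where $s>0$ and $t>1$. Then (14) and (15) show that the minimax error over $\mathcal P(2,\delta)$ is smaller than $\sigma^2$ by a positive power of $\sigma$ if and only if

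$$s<2\qquad\text{and}\qquad t>3+2s.$$

The errors in (2) have excess kurtosis of order $\sigma^2$, so they lie on the edge of this region. We do not claim that the term $\sigma^4/\delta$ in (14) is optimal when $\delta$ is of larger order than $\sigma^2$.

In the example (2) the density $g$ changes with $\sigma$. Our last result shows that much of the difficulty remains when $g$ is fixed and known. Let $\mathcal N$ be the subclass of $\mathcal P$ in which $Z$ is standard normal.

**Result (R4).** *We have*

$$R(\mathcal N)\asymp\begin{cases}(\sigma/n)^{1/2}&\text{if }n\le\sigma^{-3},\\ \sigma^2&\text{if }\sigma^{-3}\le n\le\sigma^{-7},\\ \sigma\,(n\sigma)^{-1/6}&\text{if }\sigma^{-7}\le n\le\sigma^{-2k-1}.\end{cases} \tag{16}$$

*If $n\ge\sigma^{-2k-1}$, then*

$$c\,\sigma^{1+k/3}(\log n)^{-(4k+10)/3}\le R(\mathcal N)\le C\sigma^{1+k/3}. \tag{17}$$

*The estimator (12) attains all of the upper bounds.*

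If $v$ is known to be constant and $Z$ is normal, then by (7) and (9) the error can be made $o(\sigma^2)$ as soon as $n\sigma^3\to\infty$. Without that knowledge the requirement is $n\sigma^7\to\infty$. The lower bounds in (16) come from a standard setting. Both competing models have exponential inefficiency $\theta-Y$ and normal noise, and in each the noise variance is constant or linear in the inefficiency.

For $k=5$ the lower bound in (17) is $c\,\sigma^{8/3}(\log n)^{-10}$. Thus no sample size polynomial in $1/\sigma$ gives accuracy $O(\sigma^3)$ over $\mathcal N$. In contrast, for each fixed nonnormal $g$ satisfying (d), and a suitable $r$, (14) gives $O(\sigma^4)$ once $n\ge\sigma^{-7-2\epsilon}$. We have not determined the exact logarithmic factor in (17).

## APPENDIX: PROOFS

### A.1 Derivation of Result (R1)

The identity (2) was obtained in Section 2.1, so it remains to establish the properties of $b$ and $w$.

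The trigamma function $\psi_1$ satisfies $z^{-1}<\psi_1(z)<z^{-1}+z^{-2}$ for $z>0$. Hence, on $(-1,N+1)$,

$$(\log B)''(x)=-\psi_1(x+1)-\psi_1(N+1-x)\le-4/(N+2). \tag{A.1}$$

Thus $B$ increases on $[-1,N/2]$, with $B(-1)=0$, $B(0)=1$, and $B(1)=N$. It follows that $D(y)=B(y)-B(-y)$ increases from 0 to $N$ on $[0,1]$. The right side of (4) therefore increases from 0 to $1=B(0)$, and $b$ is nonnegative, continuous, and unimodal.

For $1\le x\le N$, (3) and (5) give $w(x)=NB_{N-1}(x-1)$. This is strictly log-concave and symmetric about $(N+1)/2$. For $0\le y\le1$ put

$$T(y)=\frac{(N+y)(N+1-y)}{N(N+1)}=1+\frac{y(1-y)}{N(N+1)}.$$

By (3), $(1-y)B(1-y)=(N+y)B(-y)$ and $(N+1-y)B(y-1)=yB(y)$. Replacing $y$ by $1-y$ in (4), we obtain

$$b(-y)=\frac{(1-y)(N+1-y)}{N(N+1)}\{B(1-y)-B(y-1)\}=T(y)B(-y)-\{T(y)-1\}B(y).$$

Therefore

$$w(y)=y\{B(y)-b(-y)\}=yT(y)D(y).$$

At the other end, by the symmetry of $b$ and (4),

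$$w(N+1-y)=(N+1-y)\,b(y-1)=yT(y)D(y).$$

So $w$ is symmetric on all of $[0,N+1]$. It is continuous by (5). It is nonnegative and unimodal because $y(N+1-y)$, $N+y$, and $D(y)$ are nonnegative and increasing on $[0,1]$. The assertions about behavior near the modes follow from (A.1), applied with $N$ and with $N-1$.

Consider either $b$ or $w$ at a point of its support at distance $u$ from its center. By unimodality the value there is at most the value at distance $u/3$, where the function is $B_N$ or $NB_{N-1}(\cdot-1)$. By (A.1), its ratio to the maximum is at most $\exp\{-u^2/(9N)\}$. For $u=\frac12zN^{1/2}$ with $z$ fixed, the bounds on $\psi_1$ show that this ratio converges to $e^{-z^2/2}$.

By dominated convergence, $A$ and $W$ have variances asymptotic to $N/4$, and their standardized densities are bounded by $Ce^{-cz^2}$. This gives the variances of the $S_i$ and, together with symmetry, the sub-Gaussian bound. It also shows that $A$ and $W$ lie within distance 2 of the ends of their supports with probability $O(e^{-cN})$.

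Multiply the first identity in (3) by $x^{j-1}$ and integrate over $[1,N]$. This gives

$$EA^j=E\{(N-A)(A+1)^{j-1}\}+O(e^{-cN}),\qquad1\le j\le4.$$

Without the remainder, these equations determine the first four moments recursively, and they are satisfied by the binomial $(N,\frac12)$ distribution. Hence $A$ has excess kurtosis $-2/N+O(e^{-cN})$. The same argument applies to $W-1$, with $N-1$ in place of $N$.

### A.2 Derivation of (6)–(9)

Put $H(x)=\sum_{j\ge0}E(Z^{2j})x^j/(2j)!$, so that $Ee^{tZ}=H(t^2)$. The function $H$ is entire, with $|H(x)|\le e^{M|x|}$ for complex $x$ and $H(x)\ge1$ for $x\ge0$. By Cauchy's inequalities, each derivative of $H$ is bounded on compact sets, uniformly in $g$.

Write $F(y,x)=f(y)H\{xv(y)\}$, $\tau=\sigma/\lambda$, and $x=\lambda^2$. Conditioning on $Y$ gives

$$\Lambda(\lambda)=\lambda\theta/\sigma+\log\int_0^\infty e^{-u}F(\theta-\tau u,x)\,du. \tag{A.2}$$

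For $\tau u\le1/M$, the function $F(\theta-\tau u,x)$ differs from its Taylor polynomial of degree $k-1$ in $\tau u$ by $O\{(\tau u)^k\}$. For $\tau u>1/M$ and $\tau$ small, (a) and (c) give $F(\theta-\tau u,x)\le Ce^{u/2}$, so both the function and the polynomial are $O\{(\tau u)^ke^{u/2}\}$. The integral in (A.2) therefore equals

$$\sum_{j<k}(-\tau)^j\,\partial_y^jF(\theta,x)+O(\tau^k). \tag{A.3}$$

Since $1/M\le F(\theta,x)\le C$, we may take logarithms and obtain

$$\Lambda(\lambda)=\lambda\theta/\sigma+\sum_{j<k}\tau^jQ_j(x)+O(\tau^k).$$

Here $Q_0=\log F(\theta,x)$. For $j\ge1$, $Q_j$ is a universal polynomial in the quantities $d_l=\partial_y^l\log F(\theta,x)$, homogeneous of weight $j$ when $d_l$ is given weight $l$. In particular, $Q_1=-d_1$. Each derivative of $Q_j$ is bounded on $[0,\lambda_0^2]$, uniformly under (C).

Let $q_{jr}$ be the coefficient of $x^r$ in the Taylor series of $Q_j$ at 0. It contributes $q_{jr}\sigma^j\lambda^{2r-j}$ to $\Lambda$. Retaining the terms with $2r-j\le J$ leaves a remainder $O(\lambda^{J+1})$. This proves (6), with

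$$p_i=I(i=1)\,\theta/\sigma+\sum_{0\le j<k,\ 2r-j=i}q_{jr}\sigma^j. \tag{A.4}$$

Only values of $j$ with the same parity as $i$ occur in this sum. Near 0 we have $\log H(z)=\sum_{r\ge1}\kappa_{2r}z^r/(2r)!$. Hence, for $r\ge1$,

$$(2r)!\,q_{0r}=\kappa_{2r}v(\theta)^r,\qquad(2r-1)!\,\sigma q_{1r}=-\alpha\kappa_{2r}v(\theta)^r.$$

These formulas and (A.4) imply (7).

If $Z$ is normal, then $Q_0$ is linear in $x$ and

$$d_l=(\log f)^{(l)}(\theta)+\tfrac12xv^{(l)}(\theta).$$

For $j\ge1$, $Q_j$ is therefore a polynomial in $x$ of degree at most $j$. No term is discarded when $J=k-1$.

Multiply out $Q_j$, and consider a monomial that contains $r$ factors of the form $xv^{(l)}(\theta)$, of which $a$ have $l=1$. Its weight satisfies $j\ge a+2(r-a)$, so $a\ge2r-j$. Thus every monomial contributing to $p_3$ is divisible by $v'(\theta)^3$. Those with $j\ge5$ contribute $O(|\beta|^3\sigma^2)$ in total.

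The only other contribution has $j=r=a=3$ and comes from the term in $d_1^3$ of $Q_3$. To find its coefficient, set $d_l=0$ for $l\ge2$. The sum in (A.3) then becomes $F(\theta,x)$ times the expansion of $(1+\tau d_1)^{-1}$, so the coefficient is $-\frac13$. Hence $p_3=-\frac13\beta^3\{1+O(\sigma^2)\}$, which is (8).

Finally, the integral in (A.2) lies between two positive constants. Using this at $\lambda$ and $2\lambda$ gives

$$\operatorname{var}(e^{\lambda X/\sigma})\big/(Ee^{\lambda X/\sigma})^2\le C\lambda/\sigma.$$

By Chebyshev's inequality, with probability at least $3/4$ we have $|\hat\Lambda-\Lambda|\le C(n\sigma)^{-1/2}$ at all $J+k$ interpolation points. The matrix with entries $l^i$, for $1\le l\le J+k$ and $1-k\le i\le J$, is a Vandermonde matrix with rescaled rows, and so has a fixed inverse. Applying that inverse to the interpolation errors bounds $\rho^i|\hat p_i-p_i|$ and proves (9).

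### A.3 Derivation of (13), (14), and the Upper Bounds in (16) and (17)

For the upper bounds we work on the event on which (9) holds.

*Result (13).* Apply (10) with $r=1$ and with $\epsilon/4$ in place of $\epsilon$. If $n\ge\sigma^{-3-\epsilon}$, then $\eta=o(\sigma)$. By (7), uniformly in $\mathcal P$,

$$\sigma\hat c_1=\theta-\tfrac12\sigma^2v'(\theta)+o(\sigma^2).$$

Thus $\sigma\hat c_1$ has error $O(\sigma^2)$ over $\mathcal P$, and $\sigma\hat c_1+\frac14L\sigma^2$ has error at most $\{\frac14L+o(1)\}\sigma^2$ over $\mathcal P_L$.

All of our lower bounds use Le Cam's two-point argument (see Tsybakov 2009, chap. 2). Suppose that two members of $\mathcal Q$ have endpoints $\gamma$ apart, and that the corresponding distributions of the sample are within $1/4$ of each other in total variation. Then

$$R(\mathcal Q)\ge\gamma/2. \tag{A.5}$$

Otherwise there would be two disjoint events having probability at least $3/4$ under the respective models.

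Fix $L'\in(L/2,L)$ and take $N=\lceil2/(L'\sigma^2)\rceil$ in (2). On the supports of the two densities, the variance functions are $\sigma^{-2}\operatorname{var}S_0$ and $\sigma^{-2}(\operatorname{var}S_1)y^2$. In both models $v(\theta)\to L'/2$, while $v'(\theta)$ is 0 in the first and converges to $L'$ in the second. By (R1), both belong to $\mathcal P_L$ for small $\sigma$. They give the same distribution for $X$, so

$$R(\mathcal P)\ge R(\mathcal P_L)\ge(2N)^{-1}=\{\tfrac14L'+o(1)\}\sigma^2.$$

Letting $L'\uparrow L$ completes the proof of (R2).

*Result (14).* The estimator $\hat\alpha$ minimizes $|\hat c_{2r-1}+a\hat c_{2r}|$ over $|a|\le M^2\sigma$, and this interval contains $\alpha$. By (7) and (10),

$$|\hat\alpha-\alpha|\,|\hat c_{2r}|\le2|\hat c_{2r-1}+\alpha\hat c_{2r}|\le C\eta.$$

Also, $|\hat c_{2r}-\kappa_{2r}v(\theta)^r|\le C(\sigma^2+\eta)$ and $|\hat\alpha-\alpha|\le2M^2\sigma$. It follows that

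$$|\hat\alpha-\alpha|\,|\kappa_{2r}|\,v(\theta)^r\le C\eta+C\sigma(\sigma^2+\eta)\le C\eta,$$

and so $|\hat\alpha-\alpha|\le C\eta/\delta$. Now (14) follows from

$$\sigma^{-1}(\hat\theta_r-\theta)=(\hat c_1-c_1)+\hat\alpha(\hat c_2-c_2)+(\hat\alpha-\alpha)c_2+O(\sigma^3).$$

*Normal errors.* Here $|\hat c_i-c_i|\le C\eta_0$, where $\eta_0=\sigma^k+(n\sigma)^{-1/2}$. By (8), $(-c_3/2)^{1/3}=\beta+O(\sigma^3)$. The cube root is Hölder continuous with exponent $\frac13$, and $\sigma^3\le\eta_0^{1/3}$ because $k\le9$. Therefore $|\hat\beta-\beta|\le C\min(\sigma,\eta_0^{1/3})$, and by (7),

$$|\tilde\theta-\theta|\le C\sigma\{\eta_0+\min(\sigma,\eta_0^{1/3})\}.$$

If $n\le\sigma^{-2k-1}$, then $\eta_0\le2(n\sigma)^{-1/2}$. Otherwise $\eta_0\le2\sigma^k$. This gives the upper bounds in (16) and (17).

### A.4 Derivation of (15) and the Lower Bound in (16)

For densities $p$ and $q$, put $\Delta(p,q)=\int(p-q)^2/(p+q)$. This lies between the squared Hellinger distance $\int(p^{1/2}-q^{1/2})^2$ and twice that quantity. Hence (A.5) applies whenever the two densities of $X$ satisfy $n\Delta\le1/16$. In what follows, $Z,Z'$ are standard normal, $\mathcal E,\mathcal E'$ are standard exponential, all four are independent, and $\phi$ is the standard normal density.

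*A bound on $\Delta$.* Let $m=1$ or 3. Let $V_0$ and $V_1$ be independent of $(Z,\mathcal E)$, have the same moments of orders less than $m$, and satisfy $Ee^{|V_i|/2}\le10$. For $0<s\le\frac18$, $0<\xi\le1$, and $1\le\mu\le2$, let $q_i$ be the density of $s(Z+\xi V_i)-\mu\mathcal E$. We claim that

$$\Delta(q_0,q_1)\le Cs\,\xi^{2m}. \tag{A.6}$$

Put $h_i(t)=E\phi(t-\xi V_i)$, $h=h_0+h_1$, and $d=h_1-h_0$. For $|t|\le1/(4\xi)$ and $|z|\le\xi|V_i|$,

$$|\phi^{(m)}(t-z)|\le C(1+|t|)^m(1+|V_i|)^me^{|V_i|/4}\phi(t).$$

On this range of $t$, Taylor's theorem gives $|d(t)|\le C\xi^m(1+|t|)^m\phi(t)$, and Jensen's inequality gives $h_0(t)\ge c\phi(t)$. Outside it we use $d^2/h\le h$ and Markov's inequality. The outcome is

$$G\equiv\int(1+|t|)\,d(t)^2/h(t)\,dt\le C\xi^{2m}.$$

With $a=s/\mu$ we have

$$q_i(su)=\mu^{-1}\int_u^\infty e^{-a(t-u)}h_i(t)\,dt.$$

For $u\ge0$, the Cauchy–Schwarz inequality bounds $(q_1-q_0)^2/(q_0+q_1)$ at $su$ by $\int_u^\infty d^2/h$. The positive half-line therefore contributes at most $sG$ to $\Delta$.

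For $u<0$ we have $q_0(su)\ge ce^{au}$, because $h_0\ge c\phi$ on $[0,\frac14]$. Since $\int d=0$,

$$
\begin{aligned}
\{q_1(su)-q_0(su)\}^2&\le e^{2au}\Big[\int\{e^{-at}I(t>u)-1\}\,d(t)\,dt\Big]^2\\
&\le e^{2au}\,G\,\Big\{\int_{-\infty}^uh(t)\,dt+Ca^2\Big\}.
\end{aligned}
$$

The last step uses the Cauchy–Schwarz inequality and $(e^{-at}-1)^2\le a^2t^2e^{|t|/4}$. Dividing by $q_0(su)$ and integrating, we find that the negative half-line contributes at most $CsG\{\int|t|h(t)\,dt+a\}\le CsG$. This proves (A.6).

*The lower bound in (16).* First take $v\equiv1$, and compare $Y=-\mathcal E$ with $Y=\sigma\xi-\mathcal E$. By (A.6) with $m=1$, we may choose $\xi=c(n\sigma)^{-1/2}$ in (A.5). Hence $R(\mathcal N)\ge c(\sigma/n)^{1/2}$.

Next let $0<\xi\le\sigma$ and $\gamma=\sigma\xi$, and consider the two models

$$
\begin{aligned}
&\text{Model 0:}\quad Y=\gamma-(1+\gamma)\mathcal E,&&v(y)=1+\xi^2;\\
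&\text{Model 1:}\quad Y=-\mathcal E,&&v(y)=1-2\gamma(1+\gamma)\sigma^{-2}y.
\end{aligned}\tag{A.7}
$$

Both belong to $\mathcal N$, and their endpoints differ by $\gamma$. In Model 1, for $t$ near 0,

$$Ee^{tX}=\frac{e^{\sigma^2t^2/2}}{1+t-\gamma(1+\gamma)t^2}=\frac{e^{\sigma^2t^2/2}}{\{1+(1+\gamma)t\}(1-\gamma t)}.$$

This factorization is the representation of an asymmetric Laplace variable as a normal mixture (Kotz, Kozubowski, and Podgórski 2001). It shows that, in Model $i$,

$$X\overset d=\gamma+\sigma(Z+\xi V_i)-(1+\gamma)\mathcal E,\qquad V_0=Z',\quad V_1=\mathcal E'-1. \tag{A.8}$$

The first two moments of $V_0$ and $V_1$ agree. By (A.6), the densities $q_0,q_1$ of $X$ in the two models satisfy

$$\Delta(q_0,q_1)\le C\sigma\xi^6. \tag{A.9}$$

Taking $\xi=\min\{\sigma,c(n\sigma)^{-1/6}\}$ gives $R(\mathcal N)\ge c\min\{\sigma^2,\sigma(n\sigma)^{-1/6}\}$. The two lower bounds together complete the proof of (16).

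*Result (15).* If $\delta\le\sigma^2$, use (2) with $N=\lceil\sigma^{-2}\rceil$. Both errors have $|\kappa_4|\sim2\sigma^2$, so both models belong to $\mathcal P(2,\delta)$, and (A.5) applies.

If $\delta\ge\sigma^2$, use the models (A.7) with $Z$ replaced by $S^{1/2}Z$. Here $S$ is independent of the other variables, and equals $\frac12$ with probability $2\delta$ and 1 otherwise. Standardizing the error multiplies $v$ by $ES=1-\delta$, and

$$\kappa_4=\frac{3\operatorname{var}S}{(ES)^2}=\frac{3\delta(1-2\delta)}{2(1-\delta)^2}\ge\delta.$$

So the new models belong to $\mathcal P(2,\delta)$. The densities of $X$ are $q_i^*=(1-2\delta)q_i+2\delta\tilde q_i$, where $\tilde q_i$ corresponds to (A.7) with $v$ halved. Halving the variance multiplies a normal density by at most $2^{1/2}$ at each point, so $\tilde q_i\le2^{1/2}q_i$. Since also $q_i^*\ge\frac12q_i$,

$$\Delta(q_0^*,q_1^*)\le C\{\Delta(q_0,q_1)+\delta^2\Delta(\tilde q_0,\tilde q_1)\}. \tag{A.10}$$

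Define $\tilde\gamma\in(0,\gamma)$ by $\tilde\gamma(1+\tilde\gamma)=\frac12\gamma(1+\gamma)$, and put $s=2^{-1/2}\sigma$. As before, $\tilde q_0$ and $\tilde q_1$ are the densities of

$$\gamma+s(Z+\xi Z')-(1+\gamma)\mathcal E\qquad\text{and}\qquad sZ+\tilde\gamma\mathcal E'-(1+\tilde\gamma)\mathcal E.$$

The exponential distributions with means $1+\gamma$ and $1+\tilde\gamma$ are at Hellinger distance $O(\gamma)$, and convolution does not increase that distance. After replacing $(1+\tilde\gamma)\mathcal E$ by $(1+\gamma)\mathcal E$, we apply (A.6) with $m=1$ and with $2\xi$ in place of $\xi$. This gives

$$\Delta(\tilde q_0,\tilde q_1)\le C(\gamma^2+\sigma\xi^2)\le C\sigma\xi^2.$$

Because $\xi^2\le\sigma^2\le\delta$, (A.9) and (A.10) now yield $\Delta(q_0^*,q_1^*)\le C\sigma\delta^2\xi^2$. Taking $\xi=\min\{\sigma,c\delta^{-1}(n\sigma)^{-1/2}\}$ proves (15).

### A.5 Derivation of the Lower Bound in (17)

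We alter the density of $Y$ in Model 0, without moving its endpoint, so that about $\log n$ moments are matched in (A.8). Matching moments to make two normal mixtures close is a standard device (see, e.g., Cai and Low 2011). Here the alteration must also be smooth and lie on one side of the boundary.

Let $K=\lceil\log n\rceil$, and define $\xi$ by

$$\xi^3=c_*\sigma^kK^{-4k-10},$$

where $c_*\le1$ is a small constant. Then $K\to\infty$ as $\sigma\to0$, and $\xi K^2\le\sigma\le\frac14$. Write

$$\frac{e^{-z-z^2/2}}{1-z}=\exp\Big(\sum_{j\ge3}z^j/j\Big)=1+\sum_{j\ge3}a_jz^j. \tag{A.11}$$

Comparison with $\exp(\sum_{j\ge1}z^j/j)=(1-z)^{-1}$ shows that $0\le a_j\le1$.

On polynomials $q$ of degree at most $K$, define the linear functional $\mathcal Lq=\sum_{j=3}^Ka_j\xi^jq^{(j)}(0)$. Put $\chi(u)=\{-u(1+u)\}^{k+1}$ on $[-1,0]$ and $\chi=0$ elsewhere. There is a unique polynomial $\pi$ of degree at most $K$ such that $\int\chi\pi q=\mathcal Lq$ for all such $q$. Let $\psi=\chi\pi$, which has $k$ continuous derivatives on the real line.

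Write $\|\cdot\|$ for the supremum norm on $[-1,0]$. Markov's inequality for polynomials states that $\|q'\|\le2K^2\|q\|$. Hence

$$|\mathcal Lq|\le\sum_{j\ge3}(2\xi K^2)^j\|q\|\le16\xi^3K^6\|q\|.$$

The same inequality shows that $|\pi|\ge\frac12\|\pi\|$ on a subinterval of length $1/(4K^2)$. The integral of $\chi$ over any such subinterval is at least $cK^{-2k-4}$. Therefore

$$cK^{-2k-4}\|\pi\|^2\le\int\chi\pi^2=\mathcal L\pi\le16\xi^3K^6\|\pi\|.$$

It follows that $\|\pi\|\le C\xi^3K^{2k+10}$. Applying Markov's inequality again, and choosing $c_*$ small, we obtain

$$\max_{0\le j\le k}\|\psi^{(j)}\|\le C\xi^3K^{4k+10}\le\sigma^k. \tag{A.12}$$

Let $f_0$ be the density of $Y$ in Model 0, with $\gamma=\sigma\xi$, and put

$$f^*(y)=f_0(y)+\int_{-1}^0f_0(y-\sigma u)\,\psi(u)\,du.$$

The added term vanishes for $y>\gamma$, and it integrates to 0 because $\int\psi=\mathcal L1=0$. Its absolute value is at most $e^\sigma\sigma^kf_0(y)\le\frac12f_0(y)$. For $j\le k$, its $j$th derivative is continuous and, by (A.12), bounded by $\sigma^{-j}\|\psi^{(j)}\|\le1$. Thus $f^*$ is a density with endpoint $\gamma$. Together with $v\equiv1+\xi^2$, it defines a member of $\mathcal N$.

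Let $\nu_1$ be the distribution of $\xi(\mathcal E'-1)$. Let $\nu_0$ be the signed measure obtained by adding to the $N(0,\xi^2)$ distribution its convolution with $\psi$. The densities of $X$ in the new model and in Model 1 arise from $\phi*\nu_0$ and $\phi*\nu_1$, respectively, by rescaling by $\sigma$ and convolving with $f_0$. Their $L_1$ distance is therefore at most $\int|\phi*(\nu_1-\nu_0)|$.

The moment generating function of $\nu_1$ is $e^{-\xi t}/(1-\xi t)$. By (A.11) and the definition of $\psi$, the moments of $\nu_0$ and $\nu_1$ agree up to order $K$. Put $m=K+1$, so that $m\xi\le1$. Then

$$\int|z|^m\,d\nu_1\le\xi^m(1+m!)\le2,\qquad\int|z|^m\,d|\nu_0|\le2E(1+\xi|Z|)^m\le2Ee^{|Z|}.$$

The $m$th Hermite polynomial has mean square $m!$ under $\phi$, so $\int|\phi^{(m)}|\le(m!)^{1/2}$. Expanding $\phi(\cdot-z)$ in $L_1$, with the remainder in integral form, we obtain

$$\int|\phi*(\nu_1-\nu_0)|\le\frac{\int|\phi^{(m)}|}{m!}\int|z|^m\,d(\nu_1+|\nu_0|)\le C(m!)^{-1/2}.$$

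The total variation distance between the two distributions of the sample is thus at most $Cn(m!)^{-1/2}$, which converges to 0 because $m\ge\log n$. By (A.5),

$$R(\mathcal N)\ge\tfrac12\sigma\xi\ge c\,\sigma^{1+k/3}(\log n)^{-(4k+10)/3}.$$

This completes the proof of (R4).
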